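# About the heterogeneity tolerated by high-gain synchronization over switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how different a set of nonlinear agents may be before high-gain output coupling over a switching network produces unbounded solutions. The nominal agent has order $d\ge2$, is globally Lipschitz and in prime form, and is exponentially attracted to a ball. The network switches among finitely many digraphs. Disconnections have bounded length, and connections obey an average dwell-time condition with chatter bound $q$. With a large gain parameter $g$ and $\kappa=(d-1)(q+1)-1$, mismatches of order $g^{-\kappa}$ are tolerated. If all links can fail together and some connected graph has at least two roots, this exponent is optimal, even for contracting agents that differ in one constant parameter, and no other static linear gain of the same speed improves it. On such networks no agent tolerates all time-varying mismatches beyond order $g^{-\kappa/2}$. A static coupling with nested saturations recovers, semiglobally, a tolerance independent of the gain.

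## I. Introduction

Strong diffusive coupling is a standard way to synchronize nonlinear systems. For identical agents in prime form that exchange only a scalar output, a high-gain coupling was designed in [1]. Casadei, Marconi and Isidori [2], [3] extended the design to switching networks in which disconnected topologies last a bounded time and connected ones satisfy an average dwell-time condition [4]. In these works the coupled systems are exact copies of one another. Heterogeneous plants are handled in [1] by making them track such copies.

When the coupled systems themselves differ, the usual remedy is a larger gain, which yields practical synchronization. This is proved for state coupling in [5], [6], for rank-deficient coupling in [7], and for time-dependent networks in [8]; see also [9] for linear systems. One might therefore expect the design of [2] to become more tolerant of differences between the agents as its gain parameter $g$ grows.

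In this note we ask how homogeneous the agents of [2] have to be. We call *tolerance* the largest mismatch for which all solutions remain bounded. For Lipschitz agents of order $d\ge2$ that are exponentially attracted to a ball, we prove that for large $g$

$$
c\,g^{-\kappa}\le \text{tolerance}\le M g^{-\kappa/2},\qquad \kappa=(d-1)(q+1)-1,
$$

where $q$ is the number of arbitrarily short connections allowed in a row. The upper bound allows time-varying mismatch, and requires that the network can lose all its links and has a connected topology with at least two roots. Both exponents are attained. The larger one is attained with a constant parameter mismatch, and the same obstruction applies to every fast static linear gain. In contrast, the tolerance is bounded below independently of $g$ if the network is never disconnected, and also, semiglobally, if the coupling is suitably saturated. To our knowledge, this loss of tolerance and its exponents have not been identified before.

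The mechanism is a loop. During a disconnection, the mismatch turns the size of the common motion into disagreement. At reconnection the disagreement peaks. The nonlinearity then rectifies the peak and adds it to the common motion, which the coupling does not damp.

Several ingredients are classical. Peaking under fast linear feedback, and its danger for nonlinear systems, are the subject of [10], [11]; our Lemma 2 is an integral estimate of that kind. Limits of high gain under intermittent actuation were found in [12]. Saturation as a cure for peaking goes back to [13], and nested saturations are used in the observers of [14], [15].

## II. Basic facts and problem statement

A topology on $N$ agents is described by its Laplacian $L$, a matrix with nonpositive off-diagonal entries and zero row sums. A *root* is a node from which information can reach all other nodes, and the topology is *connected* if it has a root. Roots receive information only from roots.

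We use the following standard facts (see [16]). The limit $\Pi=\lim_{t\to\infty}e^{-Lt}$ exists, is row-stochastic, and satisfies $L\Pi=\Pi L=0$. The matrix $Q=I-\Pi$ is the spectral projector for the nonzero eigenvalues of $L$, which have positive real part. If $L$ is connected, then $\Pi=\mathbf 1p^T$, where the probability vector $p$ is positive exactly on the roots.

The agents are

$$
\dot w_k=Sw_k+B\big(\phi(w_k)+\psi_k(t,w_k)\big)+u_k,\qquad y_k=Cw_k, \tag{1}
$$

with $w_k,u_k\in\mathbb R^d$ and $d\ge2$. Here $S$ is the upper shift matrix, $B=(0,\dots,0,1)^T$ and $C=(1,0,\dots,0)$. We write $\mathbf w=\mathrm{col}(w_1,\dots,w_N)$, and $|\cdot|$ denotes the maximum norm.

The functions $\psi_k$, piecewise continuous in $t$, form a *mismatch of size* $\delta\in[0,1]$ if

$$
|\psi_k(t,0)|\le\delta,\qquad |\psi_k(t,w)-\psi_k(t,w')|\le\delta|w-w'|. \tag{2}
$$

The homogeneous case is $\delta=0$. The linear coupling is

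$$
u_k=K\nu_k,\qquad \nu=-L(t)y, \tag{3}
$$

where $K\in\mathbb R^d$ and $L(t)$ takes values in a finite set $\mathcal L$.

Time is divided into an infinite sequence of finite intervals, on each of which $L(t)$ is constant. *Connected intervals* alternate with *outages*, during which the topology is disconnected. Either kind may come first. Zero lengths are allowed, so that two connected topologies may follow each other directly.

The *tolerance* $\delta^\star(K)$ is the supremum of the $\delta\in[0,1]$ such that all solutions of (1), (3) are bounded, for every mismatch of size $\delta$ and every switching signal admitted by Assumption 2 below. It is zero if there is no such $\delta$. The problem is to determine its behaviour at high gain.

## III. Main assumptions

Since a mismatch may grow linearly with the state, we use a quantitative form of the requirement that the nominal agent have a compact attractor.

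**Assumption 1.** The function $\phi$ is globally Lipschitz, and there are $a,b>0$ such that all solutions of $\dot w=Sw+B\phi(w)$ satisfy $|w(t)|\le b(e^{-at}|w(0)|+1)$.

We fix $T>0$ with $be^{-aT}\le1/2$.

**Assumption 2.** Numbers $T_0,\tau>0$ and an integer $q\ge0$ are given. The admissible signals are those in which every outage lasts at most $T_0$, and the lengths $\ell_1,\dots,\ell_n$ of any $n$ consecutive connected intervals satisfy

$$
\ell_1+\dots+\ell_n\ge\tau(n-q). \tag{4}
$$

For $q=0$ this is an ordinary dwell time. The condition of [2] with parameter $n_0$, whose sum has $n+1$ terms, corresponds to $q=n_0+1$.

Call a connected interval *long* if it lasts at least $\tau_1=\tau/(q+1)$, and *short* otherwise. A *cycle* runs from the end of one long interval to the end of the next. By (4), it consists of at most $q+1$ outages and $q$ short intervals, followed by a long one.

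The last assumption is needed only for the negative results. It holds, for example, for two agents joined by a bidirectional link that can fail.

**Assumption 3.** The set $\mathcal L$ contains the zero matrix and a connected topology with at least two roots.

## IV. Main results

As in [1], [2], the high-gain design is

$$
K=D_gK_0,\qquad D_g=\mathrm{diag}(g,g^2,\dots,g^d),\qquad g\ge1. \tag{5}
$$

We only require that $S-\lambda K_0C$ be Hurwitz for every nonzero eigenvalue $\lambda$ of every $L\in\mathcal L$. The Riccati-based choice in [2] has this property. Set

$$
\kappa=(d-1)(q+1)-1=(d-1)q+d-2. \tag{6}
$$

The letters $c$ and $M$ denote positive constants that may change from line to line. They do not depend on $g$, $\delta$, the mismatch, the signal or the solution.

### A. A guaranteed tolerance

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $K$ be as in (5). There are $c,M,g^\star$ such that the following hold for $g\ge g^\star$.

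(i) If $\delta\le cg^{-\kappa}$, all solutions are bounded and
$$
\limsup_{t\to\infty}|y_k(t)-y_l(t)|\le M\delta g^{(d-1)q}.
$$
Along times lying at least $\tau_1$ into a connected interval, the bound improves to $M\delta g^{-d}$.

(ii) If $\phi$ is linear and one probability vector $p$ satisfies $p^TL=0$ for all $L\in\mathcal L$, the same conclusions hold for $\delta\le cg^{-\kappa/2}$.

(iii) For signals whose outages all have zero length, all solutions are bounded if $\delta\le c$. $\triangleleft$

*Proof.* For $w\in\mathbb R^d$ put $|w|_g=g^d|D_g^{-1}w|$, so that $|w|\le|w|_g\le g^{d-1}|w|$ and $|B|_g=1$. Define
$$
\Delta=\max_{k,l}|w_k-w_l|,\qquad \Delta_g=\max_{k,l}|w_k-w_l|_g .
$$
For a fixed topology let $E(t)=\exp\big(t(I\otimes S-L\otimes KC)\big)$. Conjugation by $I\otimes D_g$ turns its generator into $g(I\otimes S-L\otimes K_0C)$, which is Hurwitz on the range of $Q\otimes I$. Since $Q\mathbf 1=0$, we get

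$$
\begin{gathered}
E(t)=\Pi\otimes e^{St}+E(t)(Q\otimes I),\\
\max_k\big|[E(t)(Q\otimes I)\mathbf w]_k\big|_g\le Me^{-cgt}\Delta_g(\mathbf w).
\end{gathered} \tag{7}
$$

For each topology fix a probability vector $p$ with $p^TL=0$. Using the current $p$, put
$$
m=\sum_kp_kw_k,\qquad r=1+|m|,\qquad F_k=\phi(w_k)+\psi_k(t,w_k).
$$
At a switch, $m$ jumps by at most $\Delta$. Between switches,

$$
\dot m=Sm+Bp^TF,\qquad |F_k-\phi(m)|\le M\Delta+\delta r. \tag{8}
$$

We first study one interval, starting at time $s$, on which $r\le R$. If it is connected, the range of $\Pi\otimes e^{St}$ consists of synchronous states. Variation of constants then gives
$$
\Delta_g(t)\le Me^{-cg(t-s)}\Delta_g(s)+M\int_s^te^{-cg(t-t')}\big(\Delta_g(t')+\delta R\big)dt' .
$$
For large $g$, Gronwall's inequality yields

$$
\Delta_g(t)\le Me^{-cg(t-s)}\Delta_g(s)+M\delta R/g. \tag{9}
$$

On an outage, (7) gives $\Delta(t)\le M\Delta_g(s)+M\int_s^t(\Delta+\delta R)$. As $t-s\le T_0$, it follows that

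$$
\Delta(t)\le M\big(\Delta_g(s)+\delta R\big). \tag{10}
$$

Thus $\Delta_g+\delta R$ grows by a factor of at most $M$ across a connected interval, and at most $Mg^{d-1}$ across an outage.

Next consider a cycle $[t_n,t_{n+1}]$ whose long interval starts at $s$, and put $X_n=\Delta_g(t_n)+\delta R$. As long as $r\le R$,

$$
\begin{aligned}
\Delta(t)&\le Mg^{(d-1)q}X_n, && t_n\le t\le s,\\
\Delta_g(t)&\le Mg^{\kappa+1}X_ne^{-cg(t-s)}+M\delta R/g, && s\le t\le t_{n+1}.
\end{aligned} \tag{11}
$$

Since $t_{n+1}-s\ge\tau_1$, for large $g$ we have

$$
\Delta_g(t_{n+1})\le\tfrac12\Delta_g(t_n)+\tfrac12\delta R. \tag{12}
$$

Hence $X_n\le X:=\Delta_g(t_0)+2\delta R$, as long as $r\le R$ from time $t_0$ on.

A window of length $T$ meets at most $2+T/\tau_1$ cycles. By (11), the integral of $\Delta+\delta r$ over the window and the sum of the jumps of $m$ in it are both at most $Mg^\kappa X$. By (8) and Gronwall's inequality, $m$ stays within $Mg^\kappa X$ of the nominal solution that agrees with it at the start of the window. Assumption 1 now gives $r(t+T)\le r(t)/2+M(1+g^\kappa X)$, and therefore

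$$
r(t)\le M\Big(2^{-(t-t_0)/T}r(t_0)+1+g^\kappa\Delta_g(t_0)+\delta g^\kappa R\Big). \tag{13}
$$

Solutions exist for all times, so we may take $R=\sup_{[t_0,t]}r$. If $\delta g^\kappa$ is small, (13) bounds $R$ independently of $t$. Then (11) bounds $\mathbf w$.

Let $r_\infty=\limsup r$. By (12), $\limsup\Delta_g(t_n)\le\delta r_\infty$. Restarting (13) at $t_n$ and letting $n\to\infty$ gives $r_\infty\le M(1+\delta g^\kappa r_\infty)$, so $r_\infty\le M$. The output bounds in (i) follow from (11) and $|y_k-y_l|\le\min\{\Delta,g^{1-d}\Delta_g\}$.

In case (ii), $m$ has no jumps and $|p^TF-\phi(m)|\le\delta(r+\Delta)$. The deviation $Mg^\kappa X$ is replaced by $M\delta(R+g^\kappa X)$, so it suffices that $\delta+\delta^2g^\kappa$ be small.

In case (iii) only (9) is needed. Then $\Delta_g\le MX_n$ throughout a cycle, and (13) holds with $1$ in place of $g^\kappa$. $\blacksquare$

### B. The exponents are exact

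Let $\langle w\rangle=\frac1d\sqrt{1+w^Tw}$, and note that $\langle w\rangle\ge(1+|w|)/(2d)$. Number the agents so that agents 1 and 2 are roots of the connected topology in Assumption 3. The smooth, time-invariant mismatch

$$
\psi_1(w)=\delta\langle w\rangle,\qquad \psi_k=0\quad(k>1) \tag{14}
$$

has size $\delta$.

**Proposition 2.** Let Assumptions 1–3 hold, and let $K$ be as in (5). There are $c,M,g^\star$ such that the following hold for $g\ge g^\star$.

(i) $\delta^\star(K)\le Mg^{-\kappa/2}$.

(ii) Suppose that $d\ge3$ and that the limits of $\phi(sB)/s$ as $s\to+\infty$ and as $s\to-\infty$ exist and differ. For every $\delta\in[Mg^{-\kappa},c]$, the mismatch (14) and some admissible signal produce an exponentially growing solution. In particular, $\delta^\star(K)\le Mg^{-\kappa}$. $\triangleleft$

Together with Proposition 1, this shows that under Assumptions 1–3 the tolerance has exact order $g^{-\kappa}$ for the agents in (ii), and exact order $g^{-\kappa/2}$ in the linear case of Proposition 1(ii).

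*Proof.* We switch only between $0$ and the connected topology of Assumption 3. Its roots evolve independently of the other agents, which we discard. We may thus assume that $L$ is strongly connected, that $N\ge2$, and that $p>0$. We use this $p$ for both topologies, so $m$ is continuous.

The first part of the proof applies to an arbitrary gain $K=\mathrm{col}(\gamma_1,\dots,\gamma_d)$, with constants independent of $K$. Let $\omega=\omega(K)$ be the smallest modulus of an eigenvalue of $S-KC$. For the gain (5), $\omega=g\,\omega(K_0)$. Here $\omega(K_0)>0$, because the Hurwitz condition forces the last entry of $K_0$ to be nonzero.

Let $e_j\in\mathbb R^N$ collect the $j$-th components of the vectors $w_k-m$. Put
$$
\mathbf e=(e_1,\dots,e_d),\qquad e_{d+1}=F-\mathbf 1p^TF,\qquad Y=|\mathbf e|+\delta r .
$$
Then $p^Te_j=0$, and for $1\le j\le d$

$$
\dot e_j=e_{j+1}-\gamma_jL(t)e_1,\qquad |e_{d+1}|\le MY,\qquad |\dot m|\le M(r+|\mathbf e|). \tag{15}
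$$

The first lemma says that an outage makes $Y$ visible in the outputs.

**Lemma 1.** Let $L(t)=0$ on $[0,T_0]$, with mismatch (14) and $\delta>0$. Then $cY(0)\le Y\le MY(0)$ on $[0,T_0]$. Moreover, for a constant $c_0>0$, there is $t\in[T_0/2,T_0]$ with $|e_1(t)|\ge c_0Y(t)$.

*Proof.* By (15), $|\dot Y|\le MY$ almost everywhere, which gives the first claim.

Write the maximum of $|e_1|$ on $[T_0/2,T_0]$ as $\eta Y(0)$, and suppose $\eta\le1$. On a fixed interval, the Landau–Kolmogorov inequality for the supremum norm reads
$$
\|x^{(j)}\|\le M\big(\|x\|+\|x\|^{1-j/d}\|x^{(d)}\|^{j/d}\big),\qquad 0<j<d .
$$
Since $e_{j+1}=e_1^{(j)}$, it gives $|\mathbf e|\le M\eta^{1/d}Y(0)$ on $[T_0/2,T_0]$. On the same interval, the last component of $w_1-w_2$ has derivative
$$
F_1-F_2\ge\delta\langle m\rangle-M|\mathbf e|\ge(c-M\eta^{1/d})Y(0).
$$
Integration gives $(c-M\eta^{1/d})T_0/2\le M\eta^{1/d}$, which bounds $\eta$ from below. $\square$

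The second lemma says that every fast gain responds to such a state with a large peak.

**Lemma 2.** Let $L$ be active on $[0,h]$, where $h=1/\omega$, with any mismatch of size $\delta$. If $|e_1(0)|\ge c_0Y(0)$ and $\omega$ exceeds a constant $\omega^\star\ge1$, then
$$
H:=\int_0^h|\mathbf e|\,dt\ge c\,\omega^{d-2}Y(0).
$$

*Proof.* Put $z_j(s)=h^{j-1}e_j(hs)$ for $j\le d+1$, and $\bar\gamma_j=h^j\gamma_j$ with $\bar\gamma_0=1$. On $[0,1]$ we have $z_j'=z_{j+1}-\bar\gamma_jLz_1$. All roots of $\sum_j\bar\gamma_js^{d-j}$ have modulus at least one. By Vieta's formulas, $\theta_j=\bar\gamma_j/\bar\gamma_d$ therefore satisfies $|\theta_j|\le2^d$ for $0\le j\le d$. Set
$$
Z=\sum_{j=2}^d|z_j(0)|+\int_0^1\big(|z_d|+|z_{d+1}|\big)ds .
$$

For $j<d$, the coupling cancels in $(z_j-\theta_jz_d)'=z_{j+1}-\theta_jz_{d+1}$. Hence
$$
\int_0^1|z_j-z_j(0)|\le MZ+\int_0^1|z_{j+1}| .
$$
Downward induction on $j$ gives $\int_0^1|z_1-z_1(0)|\le MZ$.

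Multiplying the equation for $z_d$ by $\theta_0s(1-s)$ and integrating by parts gives
$$
\Big|L\int_0^1s(1-s)z_1\,ds\Big|\le MZ .
$$
As $L$ is injective on $\{z:p^Tz=0\}$, the last two estimates imply $|z_1(0)|\le MZ$.

Finally, (15) gives $r\le M(r(0)+H)$ on $[0,h]$, and so $Z\le M(hY(0)+h^{d-2}H)$. Thus $c_0Y(0)\le M(hY(0)+h^{d-2}H)$, which proves the claim for small $h$. $\square$

We now build the signal in *rounds*. A round starts from any state, whose value of $r$ we call $r_0$. Its first two steps use the mismatch (14).

1. Apply an outage, ending at the time given by Lemma 1.
2. Repeat $q$ times: connect until the time in $[0,h]$ at which $Y$ is largest, then apply an outage as in step 1.
3. Connect for the time $\tau_2=(q+1)\tau+1$.

Any $n$ consecutive connected intervals include at least $(n-q)/(q+1)$ of length $\tau_2$, so the signal is admissible. Rounds have bounded duration. To obtain exponential growth, it therefore suffices to double $r$ in every round.

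After step 1 we have $Y\ge c\delta r_0$. Since $\max_{[0,h]}Y\ge H/h$, each repetition in step 2 multiplies $Y$ by at least $c\omega^{d-1}$. Reset the clock to zero at the start of step 3, and put $\Lambda=\omega^{d-2}Y(0)$. During steps 1 and 2 we had $Y\le MY(0)$. By (15) and Lemma 2,

$$
\Lambda\ge c\delta\omega^\kappa r_0,\qquad r(0)\le M(r_0+Y(0)),\qquad \int_0^h|\mathbf e|\ge c\Lambda . \tag{16}
$$

This holds whichever mismatch of size $\delta$ is used in step 3. From now on, $K$ is the gain (5) with $g$ large.

*Part (i).* Consider two ways of performing step 3. In the first, $\psi_k=\delta\langle w\rangle$ for all $k$ on $[0,h]$, and there is no mismatch afterwards. In the second there is no mismatch at all. Along the first, (16) and $p>0$ give
$$
J:=\delta\int_0^h\sum_kp_k\langle w_k\rangle\,dt\ge c\delta\Lambda .
$$

Denote differences between the first and second solutions by a tilde. Then $\tilde{\mathbf w}(0)=0$ and $|\tilde F|\le M|\tilde{\mathbf w}|+|\psi|$, where $\int|\psi|\le MJ$. By (7), the kernel $E(t)(I\otimes B)$ is bounded on $[0,\tau_2]$ uniformly in $g$, and $|E(t)(Q\otimes B)|\le Me^{-cgt}$. Variation of constants and Gronwall's inequality give
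$$
|\tilde{\mathbf w}|\le MJ\ \text{ on }[0,\tau_2],\qquad \int_0^{\tau_2}|\tilde{\mathbf e}|\le MJ/g .
$$

By (8), the last component of $\tilde m(h)$ is at least $J-MhJ\ge J/2$. On $[h,\tau_2]$ we have $|\dot{\tilde m}|\le M(|\tilde m|+|\tilde{\mathbf e}|)$. Gronwall's inequality in reverse time gives $J/2\le M(|\tilde m(\tau_2)|+J/g)$.

So at least one of the two solutions has $r(\tau_2)\ge cJ\ge c\delta^2g^\kappa r_0$. Choosing it in every round doubles $r$ once $\delta\ge Mg^{-\kappa/2}$.

*Part (ii).* Keep the mismatch (14) in step 3. Given $\eta\in(0,1]$, (16) ensures $r_0\le\eta\Lambda$ when $\delta g^\kappa$ is large enough. Since $d\ge3$, we then have $r(0)\le M(\eta+1/g)\Lambda$. Also, $\Delta_g(0)\le Mg\Lambda$.

Let $R=\max_{[0,\tau_2]}r$. By (9) and (15), $R\le M(\Lambda+R/g)$. Hence
$$
R\le M\Lambda,\qquad \Delta_g(t)\le M\Lambda\big(ge^{-cgt}+1/g\big).
$$
Put $t_*=g^{-1/2}$, which exceeds $h$ for large $g$. Using $|e_j|\le g^{j-d}\Delta_g$ and (16), we obtain
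$$
\sum_{j<d}\int_0^{\tau_2}|e_j|+\int_{t_*}^{\tau_2}|\mathbf e|\le M\Lambda/g,\qquad \int_0^{t_*}|e_d|\ge c\Lambda .
$$

By hypothesis there are $\alpha$ and $\beta\ne0$ such that
$$
\big|\phi(sB)-\alpha s-\beta|s|\big|\le\tfrac12|\beta s|+M .
$$
The term $\alpha s$ disappears on averaging, because $p^Te_d=0$. For $\delta$ below a constant it follows that
$$
\operatorname{sign}(\beta)\,p^TF\ge c|e_d|-M\Big(r+\sum_{j<d}|e_j|\Big).
$$

Integrating the last component of (8) gives $r(t_*)\ge c\Lambda-M(\eta+g^{-1/2})\Lambda$. Gronwall's inequality in reverse time gives $r(t_*)\le M(r(\tau_2)+\Lambda/g)$. For small $\eta$ and large $g$, we conclude that $r(\tau_2)\ge c\Lambda\ge2r_0$. $\blacksquare$

The loss of tolerance is not caused by the particular scaling (5). The matrix $S-KC$ governs the difference of two integrator chains joined by a bidirectional link of weight $1/2$. Any gain that synchronizes them at a given rate thus has $\omega(K)$ at least as large as that rate. The next result covers all gains with large $\omega(K)$.

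**Proposition 3.** Let Assumptions 2 and 3 hold. Let $\phi(w)=\vartheta^Tw+\rho\langle w\rangle$, where $\rho>0$ and $A=S+B\vartheta^T$ has characteristic polynomial $(s+1)^d$. There are $M,\omega^\star$ with the following property. For every $K\in\mathbb R^d$ with $\omega(K)\ge\omega^\star$, and every $\delta\in[M\omega(K)^{-\kappa},1]$, the solution from $\mathbf w(0)=0$ with mismatch (14) grows exponentially under some admissible signal. $\triangleleft$

*Proof.* Use the rounds above, with mismatch (14) throughout. Put $\mu=C(A+I)^{d-1}m$. Since $(A+I)^d=0$ and $C(A+I)^{d-1}B=1$,
$$
\dot\mu=-\mu+\rho\sum_kp_k\langle w_k\rangle+\delta p_1\langle w_1\rangle\ge-\mu+c|\mathbf e| .
$$
Hence $\mu\ge0$ at all times. By (16),
$$
r(\tau_2)\ge c\mu(\tau_2)\ge c\Lambda\ge c\delta\omega^\kappa r_0,
$$
which is at least $2r_0$ when $\delta\omega^\kappa$ is large. $\blacksquare$

For small $\rho$ and $\delta$, every agent in Proposition 3 is contracting in a quadratic Lyapunov norm of $A$, and has a globally exponentially stable equilibrium. The agents differ only in the value of $\rho$. Yet for $\kappa>0$, any fixed difference $\delta>0$ can make the network diverge once the gain is fast enough. This holds however short $T_0$ and however long $\tau$ may be. By Lemma 1, the output disagreement is unbounded as well.

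For $d=3$, the exponent is $1$ under an ordinary dwell time, and $5$ under the condition of [2] with $n_0=1$.

### C. A tolerance independent of the gain

Let $\mathrm{sat}$ be the projection of $\mathbb R$ onto $[-\Theta,\Theta]$. We replace (3) by the coupling with components

$$
u_{k1}=g_1\nu_k,\qquad u_{kj}=g_j\,\mathrm{sat}(u_{k,j-1})\quad(2\le j\le d),\qquad g_j=g^{3^{d-j}}. \tag{17}
$$

It is still a memoryless function of the scalar $\nu_k$.

**Proposition 4.** Let Assumptions 1 and 2 hold. There are $\delta_0,M_0>0$, depending only on $\phi,d,T_0,\tau,q$, with the following property. Given $R_0\ge1$ and $\varepsilon>0$, set $\Theta=2M_0R_0+1$. There is $g^\star$ such that, for $g\ge g^\star$ and $\delta\le\delta_0$, every solution of (1), (17) with $|\mathbf w(0)|\le R_0$ satisfies:

(i) $|\mathbf w(t)|\le M_0R_0$ for all $t\ge0$;

(ii) $\max_{k,l}|w_k(t)-w_l(t)|\le\varepsilon$ whenever $t$ lies at least $\varepsilon$ into a connected interval;

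(iii) $\max_{k,l}|w_k(t)-w_l(t)|\to0$ if $\delta=0$. $\triangleleft$

*Proof.* We may assume $\varepsilon\le\min\{1,\tau_1\}$. Put $R=M_0R_0$, with $M_0$ to be fixed, and follow the solution as long as $|\mathbf w|\le R$. In this proof $M$ depends only on $\phi,d,T_0,\tau,q$. The constant $c$ and the constants in $O(\cdot)$ may also depend on $R$ and $\mathcal L$.

We first show that (17) imitates a coupling of the full state. Let $x_j,v_j\in\mathbb R^N$ collect the $j$-th components of the states and inputs, and let $x_{d+1}=F$. For the current topology put $L_1=L$, and $L_j=Q$ for $j\ge2$. All these matrices are Laplacians, and $|e^{-L_jt}Q|=O(e^{-ct})$. With $\eta_j=v_j+g_jL_jx_j$,

$$
\dot x_j=-g_jL_jx_j+x_{j+1}+\eta_j,\qquad \eta_1=0. \tag{18}
$$

Measure time from the last switch, and put $\sigma_0=0$ and $\sigma_j=g_j^{-1/2}$. We claim that $\eta_j=O(\sigma_j)$ for $t\ge\sigma_{j-1}$.

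Assume this for some $j<d$. The vector $\zeta=Qx_{j+1}-g_jL_jx_j$ lies in the range of $Q$, is $O(g_j)$, and satisfies
$$
\dot\zeta=-g_jL_j(\zeta+\eta_j)+Q\dot x_{j+1}.
$$
The saturation ensures $\dot x_{j+1}=O(g_{j+1})$. For $t\ge\sigma_j$ we therefore get
$$
\zeta=O\big(g_je^{-cg_j(\sigma_j-\sigma_{j-1})}+\sigma_j+g_{j+1}/g_j\big)=O(\sigma_j).
$$
Thus $v_j+Qx_{j+1}=\zeta+\eta_j=O(\sigma_j)$. Since $|Qx_{j+1}|\le2R$, the saturation acting on $v_j$ is inactive for $t\ge\sigma_j$. Consequently
$$
\eta_{j+1}=g_{j+1}(v_j+Qx_{j+1})=O(g_{j+1}\sigma_j)=O(\sigma_{j+1}),
$$
which proves the claim.

Before time $\sigma_j$ we have $\eta_{j+1}=O(g_{j+1})$, which contributes $O(\sigma_{j+1})$ to its integral. A window of fixed length contains boundedly many switches. Hence $\int|\eta_j|=O(g^{-1/2})$ over any such window.

Call the times in (ii) *good*. At a good time, (18) gives $Qx_j=O(e^{-cg\varepsilon}+g^{-1/2})$, so $\Delta\le\varepsilon$ for large $g$. Every closed window of length $T_1=(q+1)(T_0+\tau_1)$ contains a good time.

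Let $\bar w$ be the nominal solution with $\bar w(s)=w_1(s)$. The transition matrices of $-g_jL_j(t)$ are row-stochastic, so they do not increase the maximum norm. Applying Gronwall's inequality to (18) yields, for large $g$,

$$
\max_k|w_k(t)-\bar w(t)|\le M\big(\Delta(s)+\delta R+1\big),\qquad s\le t\le s+T+T_1 . \tag{19}
$$

Choose good times with $s_1\le T_1$ and $T\le s_{n+1}-s_n\le T+T_1$. By (19) and Assumption 1,
$$
|\mathbf w(s_{n+1})|\le\tfrac12|\mathbf w(s_n)|+M(1+\delta R).
$$
Using (19) also on $[0,s_1]$ and between the $s_n$, we obtain $|\mathbf w|\le M_1(R_0+\delta R)$, where $M_1\ge1$ depends only on $\phi,d,T_0,\tau,q$.

Take $M_0=3M_1$ and $\delta_0=1/M_0$. Then $|\mathbf w|\le2R/3$, so the level $R$ is never reached. This proves (i) and (ii).

Now let $\delta=0$. When no saturation is active, (17) is the linear coupling with $\gamma_j=g_1\cdots g_j$; put $\gamma_0=1$. Let $\lambda$ range over a contour in the open right half-plane that encloses all nonzero Laplacian eigenvalues. The characteristic polynomial of $S-\lambda KC$ is
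$$
\chi(s)=s^d+\lambda\sum_{j=1}^d\gamma_js^{d-j}.
$$

For $1\le i\le d$, the ratio $\gamma_j/(\gamma_{i-1}g_i^{j-i+1})$ equals one for $j=i-1,i$, and tends to zero for all other $j$ as $g\to\infty$. Substitute $s=g_iz$ and apply Rouché's theorem. Uniformly in $\lambda$, the roots satisfy $s_1/g_1\to-\lambda$ and $s_i/g_i\to-1$ for $i\ge2$. In particular, $|\chi'(s_i)|\ge c\gamma_{i-1}g_i^{d-i}$.

The $j$-th entry of $(sI-S+\lambda KC)^{-1}B$ is
$$
\frac{s^{j-1}+\lambda\sum_{l=1}^{j-1}\gamma_ls^{j-1-l}}{\chi(s)} .
$$
Its numerator at $s_i$ is $O(\gamma_{i-1}g_i^{j-i})$, so its residues are $O(1)$. The residues of the whole resolvent are bounded by a power of $g$. The formula
$$
E(t)(Q\otimes I)=\frac1{2\pi\mathrm i}\oint(\lambda I-L)^{-1}\otimes e^{(S-\lambda KC)t}\,d\lambda
$$
then gives $|E(t)(Q\otimes B)|=O(e^{-cgt})$ and $|E(t)(Q\otimes I)|\le g^{O(1)}e^{-cgt}$.

We can now repeat the derivation of (9) and (10). While no saturation is active,
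$$
\Delta(t)\le g^{O(1)}e^{-cg(t-s)}\Delta(s)
$$
on connected intervals, and $\Delta(t)\le g^{O(1)}\Delta(s)$ on outages.

On the first long interval, no saturation is active after time $g^{-1/2}$, so at its end $\Delta=O(e^{-cg})$. The saturations are inactive whenever $\Delta$ is below a fixed negative power of $g$. Over each later cycle, $\Delta$ grows by at most a fixed power of $g$ and ends with at most half its initial value. For large $g$ the saturations thus remain inactive, and $\Delta\to0$. $\blacksquare$

## V. Conclusions

For Lipschitz agents in prime form that are exponentially attracted to a ball, the worst-case tolerance of high-gain output coupling over intermittently disconnected networks has order $g^{-\kappa}$, with $\kappa=(d-1)(q+1)-1$. The average dwell time and the length of the outages affect only the constants, while each short connection allowed in a row costs a factor $g^{d-1}$. No static linear gain of the same speed improves this worst case. Nested saturations remove the loss semiglobally.

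The divergence results use total outages and worst-case switching times. We have not determined the exponent for a prescribed family of partial outages, nor whether a memoryless coupling can make Proposition 4 global.
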